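\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\tO{\widetilde{O}}
\newcommand\tp[1]{{#1}^{\scriptscriptstyle\mathsf{T}}}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\diam}{diam}

\newtheorem{prop}{Proposition}
\newtheorem*{thm0}{Theorem}

\title[Computing All Quantile Sets]{Computing All Quantile Sets of Noisy
Multivariate Data in Almost Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quantile function of $N$ real numbers is obtained by sorting. For $N$
points in $\R^d$, the known methods for computing the cone quantile sets or
Tukey depth regions of all levels take time at least of order $N^d$. It is
shown that for independent data points with regular densities, in particular
for any bounded data set perturbed by Gaussian noise, exact finite
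representations of all these sets can be computed with high probability in
time $O(N^{(d+2)/3+\varepsilon})$. The exponent $(d+2)/3$ is optimal in every
fixed dimension. A variant which is correct on every input takes expected
time $O(N^{2d/3+\varepsilon})$. In the plane, both exponents equal $4/3$.

\smallskip
\noindent
\textbf{Keywords:} multivariate quantiles, Tukey depth regions, smoothed
analysis, cube root asymptotics
\end{abstract}
\maketitle

\noindent
Let $X=\{x^1,\dots,x^N\}\subseteq\R$ be a data set. Its empirical lower
$p$-quantile is the $\lceil Np\rceil$-th smallest element of $X$. One call of
a sorting algorithm therefore yields the quantiles for all $p\in(0,1)$, at a
cost which exceeds the size of the answer only by a logarithmic factor. This
note is concerned with the same task for multivariate data.

Fix $d\geq2$ and a line-free polyhedral convex cone $C\subseteq\R^d$, the
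\emph{order cone}, with dual cone
$C^+=\{w\mid\tp wv\geq0\text{ for all }v\in C\}$. For
$X=\{x^1,\dots,x^N\}\subseteq\R^d$ and a \emph{level} $k\in\{1,\dots,N\}$, let
$q_k(w)$ be the $k$-th smallest of the numbers $\tp wx^i$. The \emph{empirical
lower $C$-quantile} of Hamel and Kostner \cite{HamKos18} is
$Q^-_{X,C}(p)=Q_{\lceil Np\rceil}$, where
\begin{equation}\label{eq:def}
  Q_k\coloneqq\bigcap_{w\in C^+}\{z\in\R^d\mid\tp wz\geq q_k(w)\}.
\end{equation}
We allow $C$ to have empty interior, so that the Tukey depth regions
\cite{Tukey75} are included as the case $C=\{0\}$. A \emph{finite
representation} of $Q_k$ is a finite subsystem of the inequalities in
\eqref{eq:def} with the same solution set.

L\"ohne and Wei\ss ing \cite{LoeWei23} obtain a finite representation from the
geometric dual of a vector linear program. Taken over all levels, their
solutions contain every hyperplane which is spanned by $d$ data points and has
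a normal in $C^+$. Typically there are $\Theta(N^d)$ of these. Constructing
the arrangement dual to the data gives representations for all levels in time
$O(N^d)$, see \cite{Mil03} for $d=2$ and \cite[Section~3]{KapShaSte20}. We are
not aware of a better bound, even for normally distributed data.

We show that, once the data contain some noise, the whole quantile function can
be computed exactly, with high probability, in time
$O(N^{(d+2)/3+\varepsilon})$. For normally distributed data this is the size
of the answer, up to an arbitrarily small power of $N$. The algorithm uses no
information about the densities of the data points. These may differ from
point to point, and no curvature is required of any population quantile set.

The idea is as follows. An inequality in \eqref{eq:def} is needed only if its
hyperplane contains a point $z$ about which it cannot be tilted so as to cut
off appreciably fewer data points. A tilt of size $r$ changes the number of
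points cut off by a linear term, a second order term of size $Nr^2$, and a
random term of size $\sqrt{Nr}$. The last two balance at $r=N^{-1/3}$. Above
this scale, the linear term ties $z$ to the hyperplane. Below it, the random
term leaves very few almost optimal tilts. A subdivision of the space of
hyperplanes can therefore discard almost everything at an early stage.

We call a probability density $f>0$ on $\R^d$ \emph{$\kappa$-regular} if
$\log f$ is locally Lipschitz and
\[
  |\nabla\log f(x)|\leq\kappa(1+|x|)\quad\text{almost everywhere},\qquad
  \int e^{|x|}f(x)\,dx\leq\kappa,
\]
where $|\cdot|$ is the Euclidean norm. The first condition is taken from
\cite{PolWu16}. Every finite mixture of nondegenerate normal densities is
$\kappa$-regular for some $\kappa$. If $|\bar x|\leq1$ and $0<\sigma\leq1$,
the normal density with mean $\bar x$ and covariance $\sigma^2I$ is
$O(\sigma^{-2})$-regular. Thus the model of smoothed analysis \cite{SpiTen04},
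an arbitrary bounded data set plus Gaussian noise, is covered.

Throughout, $\gamma>0$ is the reciprocal of an integer and sufficiently small
in terms of $d$. We set
\[
  m\coloneqq d-1,\qquad\omega\coloneqq\lceil N^\gamma\rceil,\qquad
  \Lambda\coloneqq\lceil N^{\gamma^2}\rceil,\qquad
  \Omega\coloneqq[-\Lambda^2,\Lambda^2]^d,
\]
and assume that $x^1,\dots,x^N$ are independent with $\Lambda$-regular
densities $f_1,\dots,f_N$. The letter $c$ stands for constants which depend
only on $d$ and may change from one occurrence to the next. We write
$A\lesssim B$ for $A\leq\Lambda^cB$, and $A=\tO(B)$ for $|A|\lesssim B$.
Constants in $O(\cdot)$ may also depend on the other fixed parameters, such as
$C$ and $\gamma$. We take $N$ so large that these constants and $\log N$ are
less than $\Lambda$. Since $\Lambda^{1/\gamma}\leq\omega^2$, a product of
$1/\gamma$ factors $\tO(1)$ is at most $\omega^c$. An event holds \emph{with
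high probability} if it fails with probability $O(N^{-K})$ for every fixed
$K$. Time is measured in arithmetic operations and comparisons of real numbers.

Every $w\neq0$ is a positive multiple of a point on one of the $2d$ facets of
$[-1,1]^d$. We treat these facets, called \emph{charts}, one at a time. After
a signed permutation of the coordinates, the normals to be considered in a
chart are $w=(\theta,1)$, where $\theta$ belongs to the polytope
\[
  \Theta\coloneqq\{\theta\in[-1,1]^m\mid(\theta,1)\in C^+\}.
\]
Charts with $\Theta=\emptyset$ are ignored, and we write $q_k(\theta)$ for
$q_k(w)$. A point $x=(\xi,y)\in\R^m\times\R$ defines the affine function
$\ell_x(\theta)\coloneqq\tp\theta\xi+y$. The graphs of
$\ell_{x^1},\dots,\ell_{x^N}$ are the \emph{data graphs}. For
$h=(\theta,t)\in\R^d$ and an affine function $\ell$, put
\begin{gather*}
  F(h)\coloneqq\#\{i\mid\ell_{x^i}(\theta)\leq t\},\qquad
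  F^-(h)\coloneqq\#\{i\mid\ell_{x^i}(\theta)<t\},\\
  G_\ell(\theta)\coloneqq F(\theta,\ell(\theta)).
\end{gather*}
Then $t=q_k(\theta)$ if and only if $F^-(h)<k\leq F(h)$. Almost surely no
$d+1$ data points lie on a hyperplane, so that $F\leq F^-+d$.

A \emph{corner} is a point $(\theta,t)\in\Theta\times\R$ which is the unique
solution of $d$ equations, each being the equation of a data graph or a
defining inequality of $\Theta$ taken with equality. It has level $k$ if
$t=q_k(\theta)$, and we then identify it with the inequality
$\ell_z(\theta)\geq t$ for $z$. A \emph{contact} of level $k$ is a triple
$(\theta^*,t^*,\zeta^*)\in\Theta\times\R\times[-\Lambda^2,\Lambda^2]^m$ such
that $t^*=q_k(\theta^*)$ and
\begin{equation}\label{eq:lstar}
  \ell^*(\theta)\coloneqq t^*+\tp{(\theta-\theta^*)}\zeta^*
\end{equation}
satisfies $\ell^*\geq q_k$ on $\Theta$. For a contact we have
\begin{equation}\label{eq:contact}
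  F^-(\theta^*,t^*)<k\leq G_{\ell^*}(\theta)\qquad\text{for all }\theta\in\Theta.
\end{equation}

\begin{prop}\label{prop:corners}
Suppose that $|x^i|\leq\Lambda$ for all $i$.
\begin{enumerate}
\item[(a)] The corners of level $k$ from all charts form a finite
representation of $Q_k$.
\item[(b)] If $Q_k\neq\emptyset$, then $Q_k$ has a vertex, and all its
vertices are interior to $\Omega$.
\item[(c)] Let $Q'$ be defined by a set of corners of level $k$ which includes
all those that extend to a contact of level $k$. If $Q'\cap\Omega=\emptyset$,
then $Q_k=\emptyset$. Otherwise $Q_k=Q'$.
\end{enumerate}
\end{prop}
\begin{proof}
The graph of $q_k$ over $\Theta$ is a finite union of polytopes whose vertices
are corners: prescribe one data graph through $(\theta,t)$, another $k-1$ on or
below it, and the rest on or above it. If $z\notin Q_k$, then in some chart
$q_k-\ell_z$ has a positive maximum over $\Theta$. This maximum is attained at
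a corner $(\theta^*,t^*)$ of level $k$, which $z$ violates. This proves (a).
If moreover $z=(\zeta,z_d)\in\Omega$, then $(\theta^*,t^*,\zeta)$ is a
contact. Hence $Q'\cap\Omega=Q_k\cap\Omega$.

A nonempty $Q_k$ has the line-free recession cone $C$, so it has a vertex $z$.
By separation, $Q_k$ is the intersection of the sets
$\conv\{x^i\mid i\notin S\}+C$ over all $S$ with $\#S=k-1$. Write
$C=\{v\mid\tp{a_j}v\geq0\text{ for all }j\}$ with finitely many $a_j$, and let
$J$ consist of those $j$ with $\tp{a_j}z\leq\max_i\tp{a_j}x^i$. If $v$ is
orthogonal to all $a_j$ with $j\in J$ and is short enough, then $z-x\in C$
implies $z\pm v-x\in C$ for every $x\in\conv X$. Thus $z\pm v\in Q_k$, and
$v=0$. The $a_j$ with $j\in J$ therefore span $\R^d$. They satisfy
$|\tp{a_j}z|\leq|a_j|\Lambda$, so $|z|=O(\Lambda)$, which proves (b).

A nonempty line-free polyhedron is the intersection of its tangent cones at
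the vertices. The convex set $Q'\supseteq Q_k$ coincides with $Q_k$ near each
vertex and is therefore contained in these cones. This gives (c).
\end{proof}

It remains to locate the contacts, for which we need estimates of $F$. Let
$\mu$ be the measure with density $f\coloneqq f_1+\dots+f_N$, and let $\#H$ be
the number of data points in a set $H$. On the ball of radius $3\Lambda^2$,
each $\log f_i$, and hence $\log f$, is $4\Lambda^3$-Lipschitz. As $f_i$ has
integral one, it follows that $f_i\lesssim1$ on the ball of radius
$2\Lambda^2$. Moreover $\mu\{|x|>\Lambda\}\leq N\Lambda e^{-\Lambda}\leq1$.

\begin{prop}\label{prop:conc}
With high probability, $|x^i|\leq\Lambda$ for all $i$, and all closed
halfspaces $H,H'$ satisfy
\[
  |\#H-\#H'-\mu(H)+\mu(H')|\leq\Lambda\bigl(1+\sqrt{\mu(H\triangle H')}\,\bigr).
\]
\end{prop}
\begin{proof}
The first claim follows from the tail bound above. For a fixed pair $H,H'$,
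Bernstein's inequality gives the second, even with $\sqrt\Lambda$ in place of
$\Lambda$, except with probability $2e^{-\sqrt\Lambda/4}$. Apply this to the
$O(N^c)$ pairs of halfspaces with unit normals in an $N^{-3}$-net and offsets
in $N^{-3}\mathbb Z\cap[-2\Lambda,2\Lambda]$. Within the ball of radius
$\Lambda$, any $H$ lies between two such halfspaces $H_1\subseteq H_2$ whose
offsets differ by $O(\Lambda N^{-3})$. Then $\mu(H_2\setminus H_1)\leq2$ and
$\#(H_2\setminus H_1)=O(\sqrt\Lambda)$. Replacing $H$ by $H_1$, and $H'$
likewise, costs only a constant factor.
\end{proof}

Tile $[-1,1]^m\times[-\Lambda^2,\Lambda^2]$ by closed cubes of side
$a\coloneqq\Lambda^{-9}$, called \emph{patches}. There are $\tO(1)$ patches,
and they cover the graphs of all $q_k$ if $|x^i|\leq\Lambda$ for all $i$. Fix a
patch $P=V_0\times I_0$ with center $h^0=(\theta^0,t^0)$, and let $\hat P$ be
the concentric cube of side $2\Lambda^{-5}$. All arguments of $F$ below lie in
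$\hat P$. With $B\coloneqq[-\Lambda,\Lambda]^m$, the Lipschitz bound gives
\begin{equation}\label{eq:ratio}
  \frac12\leq
  \frac{f_i(\xi,t-\tp\xi\theta)}{f_i(\xi,t^0-\tp\xi\theta^0)}\leq2
  \qquad\text{for }\xi\in B,\ (\theta,t)\in\hat P.
\end{equation}
The function
\[
  M(\theta,t)\coloneqq\int_B\int_{-\infty}^{t-\tp\xi\theta}f(\xi,y)\,dy\,d\xi
\]
differs from $\E F$ by at most one. Its gradient is
$\nu(h)\,(-\bar\xi(h),1)$, where
\[
  \nu(h)\coloneqq\int_Bf(\xi,t-\tp\xi\theta)\,d\xi,\qquad
  \bar\xi(h)\coloneqq\frac1{\nu(h)}\int_B\xi\,f(\xi,t-\tp\xi\theta)\,d\xi.
\]
Put $\nu_0\coloneqq\nu(h^0)\lesssim N$. On $\hat P$ we have
$\nu_0/2\leq\nu\leq2\nu_0$ and $|\bar\xi|\lesssim1$. By the Lipschitz bound
for $\log f$, the gradient of $M$ is $\tO(\nu_0)$-Lipschitz on $\hat P$, and
so $\bar\xi$ is $\tO(1)$-Lipschitz. By \eqref{eq:ratio}, the halfspaces
counted by $F(h)$ and $F(h')$ have a symmetric difference of measure
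$\tO(\nu_0|h-h'|+1)$. If $h'=h+(0,u)$ with $u\geq0$, this measure lies between
$\nu_0u/2$ and $2\nu_0u+1$. On the event of Proposition~\ref{prop:conc}, to
which \eqref{eq:vertical}--\eqref{eq:vertex} refer, we obtain
\begin{equation}\label{eq:vertical}
  \tfrac14\nu_0u-\Lambda^2\leq F(\theta,t+u)-F(\theta,t)\leq3\nu_0u+\Lambda^2.
\end{equation}

A \emph{cell} is a closed cube $U=V\times I$ of side $r=a\omega^{-j}\geq N^{-2}$
from the regular subdivision of $P$, where $j\geq0$ is an integer. We call $V$
its \emph{base}. Let $U^*\coloneqq V\times I^*$, where $I^*$ is concentric with
$I$ and has length $2\Lambda^3r$. For a box $U$, let $\alpha(U)$ be the number
of data graphs passing strictly below $U$ and $\beta(U)$ the number meeting
$U$. We say that $U$ \emph{carries} the level $k$ if
\[
  \alpha(U)<k\leq\alpha(U)+\beta(U).
\]
This holds whenever $U$ meets the graph of $q_k$, and it is inherited by larger
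cells. It implies $|F-k|\leq\beta(U)$ on $U$.

Define
\[
  n\coloneqq\beta(P^*)\leq N,\qquad\delta\coloneqq n^{-1/3},\qquad
  \psi(r)\coloneqq nr^2+\sqrt{nr}+1,
\]
and call the patch \emph{large} if $n>1/a$. Patches with $n=0$ play no role.
Let $(\theta,t)$ be the center of a cell $U$ of side $r$. A data graph meets
$U$ if its height at $\theta$ is within $r/2$ of $t$, and it meets $U^*$ only
if this height is at distance less than $2\Lambda^3r$ from $t$. For a large
patch, \eqref{eq:vertical} thus shows first, with $U=P$, that
$n\lesssim\nu_0\lesssim n$, and then that
\begin{equation}\label{eq:lists}
  \beta(U)\leq\beta(U^*)\lesssim nr+1,\qquad nr\lesssim\beta(U)+1.
\end{equation}
Taylor's formula for $M$ and Proposition~\ref{prop:conc} give, again for a
large patch,
\begin{equation}\label{eq:taylor}
  F(h')-F(h)=\nu(h)\bigl(t'-t-\tp{(\theta'-\theta)}\bar\xi(h)\bigr)
  +\tO\bigl(\psi(|h'-h|)\bigr).
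\end{equation}

Call an affine function \emph{admissible} if its slope lies in
$[-\Lambda^2,\Lambda^2]^m$ and its graph over $V_0$ lies in $P^*$. Let
$\Gamma(V)$ be the vertex set of $V\cap\Theta$, which has $O(1)$ elements, and
put $g_\ell(V)\coloneqq\min_{\Gamma(V)}G_\ell$. A linear function attains its
minimum over a polytope at a vertex. Hence \eqref{eq:taylor} yields, for
admissible $\ell$ and a base $V$ of side $r$,
\begin{equation}\label{eq:vertex}
  g_\ell(V)-G_\ell(\theta)\lesssim\psi(r)\qquad\text{for all }\theta\in V\cap\Theta.
\end{equation}

The next proposition is the main probabilistic ingredient. It states that
$G_\ell$ has few almost minimal points, whatever its expectation looks like.
We denote by $\Gamma(V,\rho)$ the union of the sets $\Gamma(V')$ over all bases
$V'\subseteq V$ of side $\rho$.

\begin{prop}\label{prop:isolation}
With high probability, for all patches, all bases $V$, all sides $\rho$ of
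bases contained in $V$, all admissible $\ell$ and all $T\geq1$,
\[
  \#\Bigl\{\theta\in\Gamma(V,\rho)\Bigm|
  G_\ell(\theta)\leq\min_{\Gamma(V,\rho)}G_\ell+T\Bigr\}
  \lesssim\Bigl(1+\frac{T^2}{\nu_0\rho}\Bigr)^{m}.
\]
\end{prop}
\begin{proof}
By \eqref{eq:vertical}, changing $\ell$ by at most $N^{-2}$ on $V_0$ changes
$G_\ell$ by $\tO(1)$. We may therefore restrict $\ell$ to a fixed set of
$O(N^c)$ admissible functions, and $T$ to $\{1,\dots,N\}$. By a union bound it
suffices to treat one fixed choice of all parameters. Put
\[
  R\coloneqq\frac{\Lambda^2T^2}{\nu_0},\qquad\pi\coloneqq\frac1{\Lambda T}.
\]
If $R>a$, the claim follows from $\#\Gamma(V,\rho)=O((a/\rho)^m)$. Let
$R\leq a$, and consider the slabs
\[
  S_\theta\coloneqq\{x=(\xi,y)\mid\xi\in B,\
  \ell(\theta)-R<\ell_x(\theta)\leq\ell(\theta)\}.
\]
By \eqref{eq:ratio}, both $S_\theta$ and $S_\theta+Re_d$ have measure between
$\nu_0R/2$ and $2\nu_0R$, where $e_d$ is the last unit vector.

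Let $\zeta$ be the slope of $\ell$. A point of $S_\theta\cap S_{\theta'}$
satisfies $|\tp{(\theta-\theta')}(\xi-\zeta)|\leq R$, so $\xi$ lies in a strip
of width $2R/|\theta-\theta'|$. Tile $B$ by cubes of side $\Lambda^{-4}$. On
each of them $f(\xi,t^0-\tp\xi\theta^0)$ varies by a factor of at most two, and
the strip occupies a fraction $\tO(R/|\theta-\theta'|)$ of its volume.
Consequently there is $R'\lesssim R$ such that
\[
  \mu(S_\theta\cap S_{\theta'})\leq\nu_0R/\Lambda
  \qquad\text{whenever }|\theta-\theta'|\geq R'.
\]
Greedy coloring splits $\Gamma(V,\rho)$ into $O((1+R'/\rho)^m)$ sets whose
points have mutual distances at least $R'$. Let $\Gamma_0$ be one of them, and
let $Y$ be the set of $\theta\in\Gamma_0$ with
$G_\ell(\theta)\leq\min_{\Gamma_0}G_\ell+T$. It is enough to show that
$\#Y<\Lambda$ with high probability.

Fix a positive integer $j$. For $A\subseteq\Gamma_0$ with $\#A=j$, let
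$\mathcal E_A$ be the event that every value of $G_\ell$ on $A$ is strictly
smaller than every value on $\Gamma_0\setminus A$. These events are pairwise
disjoint. Given $A$, put $S\coloneqq\bigcup_{\theta\in A}S_\theta$ and modify
the data: each point in $S$ is translated by $Re_d$, independently with
probability $\pi$. This lowers $G_\ell(\theta)$ by the number of translated
points which started in $S_\theta$. That number is a sum of independent
indicators. Its mean is at least $\Lambda T/2$ for $\theta\in A$ and at most
$jT$ for $\theta\in\Gamma_0\setminus A$. By Chernoff's bounds, with high
probability it is at least $\Lambda T/4$ everywhere on $A$ and at most
$\Lambda T/8$ everywhere on $\Gamma_0\setminus A$. In this case, $A\subseteq Y$
implies that the modified data satisfy $\mathcal E_A$.

The modified points are independent with densities $f_iL_i$, where
\[
  L_i(x)=1-\pi\mathbf 1_S(x)+\pi\mathbf 1_S(x-Re_d)\frac{f_i(x-Re_d)}{f_i(x)}.
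\]
We have $\E L_i(x^i)=1$. By \eqref{eq:ratio}, $|L_i-1|\leq4\pi$, and $L_i=1$
outside $S\cup(S+Re_d)$. Hence $L\coloneqq\prod_iL_i(x^i)$ satisfies, for every
fixed positive integer $l$,
\[
  \E L^l\leq\prod_{i=1}^N
  \Bigl(1+O(\pi^2)\,\Prob\bigl(x^i\in S\cup(S+Re_d)\bigr)\Bigr)
  \leq\exp\bigl(O(\pi^2j\nu_0R)\bigr)=O(1).
\]
It follows that, for every fixed $K$,
\[
  \Prob(A\subseteq Y)\leq\E[L\mathbf 1_{\mathcal E_A}]+O(N^{-K})
  \leq\Lambda\,\Prob(\mathcal E_A)+O(\Lambda^{1-l})+O(N^{-K}).
\]
Sum over the $O(N^{cj})$ sets $A$, with $l$ and $K$ large. Disjointness gives
$\E\binom{\#Y}{j}\leq\Lambda+1$. By Markov's inequality,
$\Prob(\#Y\geq\Lambda)=O(\Lambda^{1-j})$, and $j$ was arbitrary.
\end{proof}

The data are called \emph{typical} if they are in general position and satisfy
the conclusions of Propositions~\ref{prop:conc} and~\ref{prop:isolation} in all
charts. They are typical with high probability, and the remaining arguments are
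deterministic.

We can now describe the algorithm. It receives the data and a set of requested
levels, and it processes each patch of each chart separately. A \emph{node} is
a pair $(U,Z)$ of a cell $U=V\times I$ and a closed cube $Z\subseteq\R^m$ of
slopes. It stores $\alpha(U^*)$ and the list of data graphs meeting $U^*$, from
which $F$ and $F^-$ can be evaluated on $U^*$. The \emph{roots} are the pairs
$(P,Z)$, where $Z$ runs through a tiling of $[-\Lambda^2,\Lambda^2]^m$ by cubes
of side $a$. A node is dropped at once if $V\cap\Theta=\emptyset$ or if $U$
carries no requested level. Otherwise, let $r$ be the side of $U$, also called
the side of the node.

If $r\leq1/n$, the node is a \emph{leaf}. The corners in $U$ are then enumerated
from the list, and each is output for those requested levels which it has. The
list of a leaf has length $\tO(1)$, by \eqref{eq:lists} if the patch is large and
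by $n\leq1/a$ if it is not. So a leaf takes time $\tO(1)$ and yields $\tO(1)$
corners.

If $r>1/n$, split $U$ into $\omega^d$ cells $U'=V'\times I'$ of side
$r'\coloneqq r/\omega$. If the side of $Z$ exceeds $\delta/\omega$, split $Z$
into $\omega^m$ equal cubes $Z'$, and otherwise let $Z'\coloneqq Z$. The pairs
$(U',Z')$ are the \emph{children} of the node. The side $s'$ of $Z'$ satisfies
\[
  r'\leq s'\leq\max\{r',\delta/\omega\}.
\]
To a child we assign the admissible function $\ell$ whose graph passes through
the center of $U'$ and whose slope is the center of $Z'$. The child is
\emph{rejected} unless
\begin{equation}\label{eq:test}
  g_\ell(V')\leq g_\ell(V'')
  +\Lambda^b\bigl(ns'\diam(V'\cup V'')+\sqrt{nr'}+1\bigr)
\end{equation}
for all bases $V''\subseteq V$ of side $r'$ which meet $\Theta$. The constant
$b$ is chosen below. The remaining children are processed in turn. The graph
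of $\ell$ over $V$ and the box $(U')^*$ lie in $U^*$. By \eqref{eq:lists}, all
tests and all lists of the children are therefore obtained in time $\omega^cnr$.

Finally, for each requested level, the algorithm decides whether the output
inequalities have a solution in $\Omega$, and it reports $Q_k=\emptyset$ if
they do not. Linear programs with a fixed number of variables can be solved in
time linear in the number of constraints \cite{Meg84}, so this step costs no
more than writing the output.

\begin{prop}\label{prop:sound}
For every $c_0\geq1$ there is $b$, depending only on $c_0$ and $d$, such that
the following holds for typical data. Let $(U',Z')$ be a child of $(U,Z)$, and
let $(\theta^*,t^*,\zeta^*)\in U'\times Z'$ with $\theta^*\in\Theta$. If the
function \eqref{eq:lstar} satisfies
\begin{equation}\label{eq:almost}
  G_{\ell^*}(\theta^*)\leq G_{\ell^*}(\theta)+\Lambda^{c_0}\psi(r')
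  \qquad\text{for all }\theta\in V\cap\Theta,
\end{equation}
then the child is not rejected.
\end{prop}
\begin{proof}
By \eqref{eq:vertex} and \eqref{eq:almost}, there is $\theta'\in\Gamma(V')$ with
$G_{\ell^*}(\theta')-G_{\ell^*}(\theta)\lesssim\psi(r')$ for all
$\theta\in V\cap\Theta$. Let $\theta''\in\Gamma(V'')$, and put
\[
  D\coloneqq\diam(V'\cup V''),\qquad\tau\coloneqq ns'D+\sqrt{nr'}+1.
\]
Since $(r')^2\leq s'D\leq1$, we have $\psi(r'+s'D)=O(\tau)$. The affine function
$e\coloneqq\ell-\ell^*$ satisfies $|e(\theta')|\lesssim r'$ and
$|e(\theta'')-e(\theta')|\lesssim s'D$. For $\theta\in\{\theta',\theta''\}$,
formula \eqref{eq:taylor} thus gives
\[
  G_\ell(\theta)-G_{\ell^*}(\theta)
  =\nu(\theta,\ell^*(\theta))\,e(\theta)+\tO(\tau).
\]
As $\nu$ is $\tO(n)$ and $\tO(n)$-Lipschitz, the main terms for $\theta'$ and
$\theta''$ differ by $\tO(ns'D+nDr')=\tO(\tau)$. Hence
$G_\ell(\theta')-G_\ell(\theta'')\lesssim\tau$, which is \eqref{eq:test} for
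suitable $b$.
\end{proof}

By \eqref{eq:contact} and $F\leq F^-+d$, every contact satisfies
\eqref{eq:almost}. So for typical data, every contact of a requested level $k$
lies in a chain of nodes carrying $k$ which leads from a root to a leaf. The
value $c_0=1$ would be enough for this. We fix a larger value, which depends
only on $d$ and is specified in the proof of part (c) of the theorem, and choose
$b$ accordingly. We next count the children which pass the test.

\begin{prop}\label{prop:children}
For typical data and any level $k$, the number of children of a node which carry
$k$ and are neither dropped nor rejected is
\begin{enumerate}
\item[(a)] $\tO(\omega^m)$ if $r'\geq\delta$,
\item[(b)] $\tO(1)$ if $r\leq\delta/\omega$ and $r'\geq1/n$.
\end{enumerate}
\end{prop}
\begin{proof}
For each such child, let $\zeta$ be the slope of its function $\ell$. Choose
$\theta\in\Gamma(V')$ with $G_\ell(\theta)=g_\ell(V')$, and put
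$h\coloneqq(\theta,\ell(\theta))$. This point is within $\tO(r')$ of the center of
$U'$. In both cases $nr'\geq1$, so \eqref{eq:lists} and \eqref{eq:taylor} give
\begin{equation}\label{eq:level}
  |F(h)-k|\lesssim nr'.
\end{equation}

(a) Here $s'=r'$, and $\psi(u)=O(n(u^2+(r')^2))$ for all $u\geq0$. By
\eqref{eq:test} and \eqref{eq:vertex},
\[
  G_\ell(\theta)-G_\ell(\theta')\lesssim n\bigl(|\theta-\theta'|^2+(r')^2\bigr)
  \qquad\text{for all }\theta'\in V\cap\Theta.
\]
With $v\coloneqq\zeta-\bar\xi(h)$, formula \eqref{eq:taylor} turns this into
\[
  \tp v(\theta-\theta')\leq A\bigl(|\theta-\theta'|^2+(r')^2\bigr),
\]
where $A=\Lambda^c$ is the same for all children. Put
$y\coloneqq\theta-v/(2A)$, and take for $\theta'$ the point of $V\cap\Theta$
nearest to $y$. From $\tp{(y-\theta')}(\theta-\theta')\leq0$ we get
\[
  |\theta-\theta'|^2\leq\frac{\tp v(\theta-\theta')}{2A}
  \leq\frac{|\theta-\theta'|^2+(r')^2}2,
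\]
that is, $|\theta-\theta'|\leq r'$.

Consider two children whose points $y$ are at distance at most $r'$. The
nearest point map is $1$-Lipschitz, so their points $\theta$ are at distance at
most $3r'$, and their vectors $v$ at distance $\tO(r')$. By \eqref{eq:level},
\eqref{eq:taylor} and \eqref{eq:vertical}, their points $h$ are at distance
$\tO(r')$. The same then holds for their slopes $\zeta=v+\bar\xi(h)$. Thus only
$\tO(1)$ children have $y$ in a given set of diameter $r'$. Over all children,
$\theta$, $h$ and $\zeta$ vary by $\tO(r)$, and so does $y$. Its range is covered
by $\tO(\omega^m)$ sets of diameter $r'$.

(b) Here $Z$ is not split, so the functions $\ell$ of the children differ by
constants. We have
\[
  n(r')^2\leq nrr'\leq nrs'\leq n\delta r'\leq\sqrt{nr'}.
\]
With $\Gamma\coloneqq\Gamma(V,r')$, the test \eqref{eq:test} therefore shows that
\[
  G_\ell(\theta)-\min_\Gamma G_\ell\lesssim\sqrt{nr'},
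\]
and \eqref{eq:level} gives $|\min_\Gamma G_\ell-k|\lesssim nr'$. Let $\ell_1$ be
the function of one of the children under consideration. By
\eqref{eq:vertical}, that of any other is $\ell=\ell_1+u$ with
$|u|\lesssim r'$. By \eqref{eq:taylor} and the Lipschitz bound for $\nu$, the
difference $G_\ell-G_{\ell_1}$ is constant on $V$ up to
$\tO(nrr'+\psi(r'))=\tO(\sqrt{nr'})$. Hence all the points $\theta$ minimize the
one function $G_{\ell_1}$ over $\Gamma$ up to $\tO(\sqrt{nr'})$. By
Proposition~\ref{prop:isolation} there are $\tO(1)$ such points, and so there
are $\tO(1)$ possible bases $V'$. Given $V'$, the bound on $u$ leaves $\tO(1)$
possibilities for $I'$.
\end{proof}

There are at most $1/\gamma$ splitting steps between a root and a leaf.
Proposition~\ref{prop:children} covers all of them except the last one and those
with $\delta/\omega<r<\omega\delta$. These are at most three steps, each
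producing at most $\omega^{2d}$ children. Multiplying the bounds, we find that
for typical data the nodes kept in one patch satisfy
\begin{equation}\label{eq:nodes}
  \#\{\text{nodes of side $r$ carrying $k$}\}\leq\omega^c\max\{r,\delta\}^{-m}.
\end{equation}
Likewise, a node of side at most $\delta$ has at most $\omega^c$ descendants
carrying $k$. This leads to the main result.

\begin{thm0}
Let $d\geq2$, let $C\subseteq\R^d$ be a line-free polyhedral convex cone, and
let $\varepsilon>0$. For sufficiently small $\gamma$, and independent data points
$x^1,\dots,x^N$ with $N^{\gamma^2}$-regular densities, the following hold.
\begin{enumerate}
\item[(a)] With high probability, the algorithm determines which of the sets
$Q_1,\dots,Q_N$ are empty and computes finite representations of all the others,
each with $O(N^{(d-1)/3+\varepsilon})$ inequalities, in total time
\[
  O\bigl(N^{(d+2)/3+\varepsilon}\bigr).
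\]
If only one level is requested, the time is $O(N^{(d+1)/3+\varepsilon})$.
\item[(b)] With high probability, every $Q_k$ has $O(N^{(d-1)/3+\varepsilon})$
faces, counting faces of all dimensions.
\item[(c)] A variant of the algorithm returns a correct answer for every data
set, and it treats all levels in expected time $O(N^{2d/3+\varepsilon})$.
\item[(d)] For standard normal data, with high probability, every $Q_k$ with
$N/10\leq k\leq N/5$ has at least $N^{(d-1)/3-\varepsilon}$ facets. Hence the
exponents $(d-1)/3$ and $(d+2)/3$ cannot be lowered.
\end{enumerate}
\end{thm0}
\begin{proof}
We choose $\gamma$ so small that all factors $\omega^c$ below are
$O(N^\varepsilon)$. In (a), (b) and (d) we assume that the data are typical.

(a) By the remark after Proposition~\ref{prop:sound}, every corner which extends
to a contact of a requested level is output. Proposition~\ref{prop:corners}(c)
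shows that the answer is correct. Corners of level $k$ come only from leaves
carrying $k$. By \eqref{eq:nodes}, at most $\omega^cN^{m/3}$ of them are output.

Setting up the roots takes time $\tO(N)$. A node of side $r$ takes time
$\omega^c(nr+1)$. If one level is requested, the nodes of side $r$ in one patch
take time
\[
  \omega^c(nr+1)\max\{r,\delta\}^{-m}\leq2\omega^cn\delta^{1-m}
  =2\omega^cn^{(d+1)/3}.
\]
Now let all levels be requested. A node which is kept carries exactly
$\beta(U)\geq1$ levels, and by \eqref{eq:lists} it takes time
$\omega^c\beta(U)$. Charge $\omega^c$ to each of these levels. By
\eqref{eq:nodes}, no level is charged more than $\omega^cN^{m/3}$ altogether.
The total time is thus at most $\omega^cN^{1+m/3}=\omega^cN^{(d+2)/3}$.

(b) Put $\lambda\coloneqq N^{-1/3}$. For a vertex $z'$ of $Q_k$, let
$\mathcal I(z')$ be the set of corners of level $k$ which have slack at most
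$d^2\lambda^2$ at $z'$ and are tight at some vertex $z$ with
$|z-z'|\leq\lambda$. We claim that
\begin{equation}\label{eq:local}
  \#\mathcal I(z')\leq\omega^c.
\end{equation}
It suffices to count in one large patch. A member $(\theta,t)$ of
$\mathcal I(z')$ and the slope $\zeta$ of $\ell_z$ form a contact. This contact
lies in a chain of nodes carrying $k$ which ends in a leaf. Let $\rho$ be the
largest side $a\omega^{-j}$ not exceeding $\delta$. By the remark after
\eqref{eq:nodes}, we need only show that at most $\omega^c$ nodes of side $\rho$
occur. This is clear if $\rho=a$, so let $\rho>\delta/\omega$.

The function $\ell\coloneqq\ell_{z'}$ is admissible, since
$0\leq\ell(\theta)-t\leq d^2\lambda^2\leq a$. We have $G_\ell\geq k$ on $\Theta$.
On the other hand, $\lambda\leq\delta$ and \eqref{eq:vertical} give
$G_\ell(\theta)-k\lesssim n\delta^2$. By \eqref{eq:vertex}, a base $V$ of side
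$\rho$ containing $\theta$ satisfies $g_\ell(V)-k\lesssim n\delta^2$. Since
$(n\delta^2)^2/(n\rho)=\delta/\rho<\omega$, Proposition~\ref{prop:isolation}
leaves $\tO(\omega^m)$ such bases. Given $V$, both $t$ and $\zeta$ are determined
up to $\tO(\delta)$. This proves \eqref{eq:local}.

At each vertex $z$, choose $d$ tight corners with linearly independent normals
$w^1,\dots,w^d$. Let $u$ be the unit vector in the direction of
$w^1+\dots+w^d$, and put $y\coloneqq z-u$. For two vertices $z,z'$ we have
\[
  |y-y'|^2=|z-z'|^2+|u-u'|^2+2\tp u(z'-z)+2\tp{(u')}(z-z'),
\]
and all four terms are nonnegative. If $|y-y'|\leq\lambda$, then
$|z-z'|\leq\lambda$ and $\tp u(z'-z)\leq\lambda^2$. The slacks
$\tp{(w^i)}(z'-z)$ are nonnegative and $|w^i|\leq\sqrt d$, so each of them is at
most $d^2\lambda^2$. Hence $z$ is determined by $d$ members of
$\mathcal I(z')$. Thus at most $\omega^c$ vertices have $y$ in a given set of
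diameter $\lambda$.

Every $y$ has distance one from $Q_k$. It therefore lies on the boundary of the
convex body of all points of $2\Omega$ within distance one of $Q_k$. This
boundary is the image of the boundary of $3\Omega$ under the nearest point map,
so it is covered by $\tO(\lambda^{-m})$ sets of diameter $\lambda$. Consequently
$Q_k$ has at most $\omega^cN^{m/3}$ vertices. Every nonempty face contains a
vertex $z'$ and is determined by at most $d$ corners tight at $z'$. These belong
to $\mathcal I(z')$, and (b) follows from \eqref{eq:local}.

(c) If $|x^i|\leq\Lambda$ for all $i$, the algorithm can err only by rejecting a
child which contains a contact. We check each rejection by means of bounds on
$F$ which are valid for all such data.

Let $(U,Z)$ be a node of side $r>1/n$. Tile $U^*$ by $\tO(\omega^d)$ cubes $W$ of
side $r'$, and let $g\geq1$ be the least power of two with
$g\geq nr'/\psi(r')$. Fix $W$. The data graphs missing $W$ contribute a known
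constant to $F^-$ and $F$ on $W$. Rescale $W$ to the unit cube. The other graphs
then have slopes and heights $O(\Lambda)$ over its base. For
$j=0,\dots,\log_2g$, treat each dyadic subcube of side $2^{-j}$ of the base as
follows. Take the graphs of its parent subcube, or the original graphs if $j=0$.
Round their slopes to multiples of $2^j/g$ and their heights at the center of the
subcube to multiples of $1/g$. Then merge equal graphs, recording
multiplicities. Each subcube retains $\tO((g/2^j)^mg)$ graphs, so each $j$
accounts for $\tO(g^d)$ graphs. Each rounding moves a graph by $O(1/g)$ over the
subcube. In the end, replace every graph by its height at the center.

Over each final subcube, every data graph has now been replaced by a constant
with a known error bound $O(\Lambda/g)$. Cumulative sums give a lower bound for
$F^-$ and an upper bound for $F$ on each of the $g^d$ cubes of side $1/g$. One
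linear program in $d+2$ variables then finds an affine function $\varphi$ and the
least $T$ such that these bounds imply
\[
  \varphi-T\leq F^-\leq F\leq\varphi+T\qquad\text{on }W.
\]
For typical data, \eqref{eq:vertical} shows that the bounds differ from $F$ by
$\tO(nr'/g+1)=\tO(\psi(r'))$. Then \eqref{eq:taylor} gives $T\lesssim\psi(r')$,
with an exponent which does not involve $b$. We fix $c_0$ so that
$4T\leq\Lambda^{c_0}\psi(r')$.

Doing this for all $W$ yields piecewise affine functions $\underline F\leq F^-$
and $\overline F\geq F$ on $U^*$. For every rejected child $(U',Z')$, we check
that there is no $(\theta^*,t^*,\zeta^*)\in U'\times Z'$ with
$\theta^*\in\Theta$ and
\begin{equation}\label{eq:check}
  \underline F(\theta^*,t^*)\leq\overline F(\theta,\ell^*(\theta))
  \qquad\text{for all }\theta\in V\cap\Theta.
\end{equation}
This is a first order sentence over the reals with $O(d)$ variables, which
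involves $\omega^c$ polynomial inequalities of degree at most two. For a fixed
number of variables and bounded degree, such sentences can be decided in time
polynomial in their length \cite{Ren92}. A contact satisfies \eqref{eq:check} by
\eqref{eq:contact}, so the answer is correct if all checks succeed. For typical
data they do succeed, because \eqref{eq:check} then implies \eqref{eq:almost},
and Proposition~\ref{prop:sound} applies.

For typical data, the additional time for a node is $\omega^c(nr+g^d)$, where
\[
  g=O\bigl(\min\{\omega/r,\sqrt{nr}\}\bigr).
\]
The patch carries at most $n$ levels, and the node carries
$\beta(U)\gtrsim nr$ of them. By \eqref{eq:nodes}, there are at most
$\omega^cr^{-1}\max\{r,\delta\}^{-m}$ nodes of side $r$. Up to a factor
$\omega^c$, their terms $g^d$ add up to at most
\[
  r^{-2d}\leq n^{2d/3}\quad\text{if }r\geq\delta,\qquad
  r^{-1}\delta^{-m}(nr)^{d/2}\leq n^{2d/3}\quad\text{if }r<\delta.
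\]
The terms $nr$ were bounded in (a), and $(d+2)/3\leq2d/3$. So the total time is
at most $\omega^cN^{2d/3}$.

If this bound is exceeded, if a check fails, if some $|x^i|>\Lambda$, or if $N$
is below the constant from which on our estimates hold, the variant enumerates
all corners and their levels in time $O(N^{d+1})$. This is correct by
Proposition~\ref{prop:corners}(a), whose proof does not use the bound on $|x^i|$.
For large $N$ it happens only for data which are not typical, so it adds $O(1)$
to the expected time.

(d) Let $\Phi$ be the standard normal distribution function. We have
$\Phi(-2)<1/10$ and $\Phi(-1/2)>1/5$. Proposition~\ref{prop:conc}, with $H'$
disjoint from the ball of radius $\Lambda$, shows that $-2\leq q_k(w)\leq-1/2$
for all unit vectors $w$. Hence $Q_k$ contains the ball of radius $1/2$. For a
unit vector $v\in C^+$, the ray in the direction $-v$ leaves $Q_k$ at a point $z$
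with $1/2\leq|z|\leq2$. Let $w$ be the inner unit normal of a facet containing
$z$. By Proposition~\ref{prop:corners}(a), $\tp wz=q_k(w)$. The halfspaces
$H_u\coloneqq\{x\mid\tp ux\leq\tp uz\}$ thus satisfy
$\#H_w\leq k+d\leq\#H_v+d$. On the other hand,
\[
  \mu(H_w)-\mu(H_v)=N\bigl(\Phi(-|z|\tp wv)-\Phi(-|z|)\bigr)\gtrsim N|w-v|^2,
\]
and the double wedge $H_w\triangle H_v$ has measure $O(N|w-v|)$.
Proposition~\ref{prop:conc} gives $N|w-v|^2\lesssim1+\sqrt{N|w-v|}$, that is,
$|w-v|\lesssim N^{-1/3}$. So the caps of this radius around the facet normals
cover all unit vectors in $C^+$. As $C$ is line-free, $C^+$ has nonempty
interior, and at least $\Lambda^{-c}N^{m/3}$ caps are needed. Finally, an
inequality belongs to at most $d$ levels. Representations of all $Q_k$ therefore
contain at least $\Lambda^{-c}N^{(d+2)/3}$ distinct inequalities.
\end{proof}

Consider in particular arbitrary points in the unit ball, perturbed by Gaussian
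noise of known standard deviation $\sigma\leq1$. Their densities are
$\kappa$-regular with $\kappa=O(\sigma^{-2})$. If $\kappa\leq N^{\gamma^2}$, the
theorem applies. Otherwise $N$ is bounded by a fixed power of $\kappa$, and all
corners can be enumerated. The whole quantile function is thus obtained with high
probability in time $N^{(d+2)/3+\varepsilon}$ times a polynomial in $1/\sigma$,
whose degree depends on $d$ and $\varepsilon$. These are asymptotic statements in
fixed dimension. The constants are large, and no claim is made about practical
sample sizes. For $d\geq3$ we do not know whether an algorithm which never errs
can reach the exponent in (a).

For $C=\{0\}$, the set $Q_k$ is the \emph{Tukey depth region} of level $k$, and
the lifting of the data used in \cite{LoeWei23} is not needed. In the plane,
parts (c) and (d) show that all depth contours can be computed without error in
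expected time $O(N^{4/3+\varepsilon})$, and that $4/3$ is the right exponent. The
topological sweep of \cite{Mil03} takes time $\Theta(N^2)$. An algorithm for
bivariate quantile sets with a general order cone is given in \cite{HamKos22}. For
$d=3$, a single region of arbitrary data can be computed in nearly quadratic time
\cite{AgaShaWel08,OhAhn19}. For regular data, part (a) represents one region in
time $O(N^{4/3+\varepsilon})$ and all regions in time $O(N^{5/3+\varepsilon})$. In
general dimension, the parametric linear programming of \cite{HalPaiSim10} and
the ridge searches of \cite{LiuMosMoz19,Foj22} pass through the hyperplanes of the
requested levels which are spanned by data points, whether or not they touch the
region. The bound given in \cite{Foj22} for all regions is $O(N^{d+1}\log N)$.
Part (b) may be compared with the bound $O(N^{(d-1)\lfloor d/2\rfloor})$ on the
number of faces for arbitrary data \cite{KapShaSte20}. The exact methods among
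these need no distributional assumption, whereas our bounds rely on one.

Several ideas used above have their origin elsewhere. The scale $N^{-1/3}$ and the
argument for part (d) belong to the cube root asymptotics of Kim and Pollard
\cite{KimPol90}. The same scale governs the number of vertices of least concave
majorants in one variable, see \cite{Gro11}. Subdivision guided by a modulus of
continuity which holds with high probability is used in \cite{GriValMun18} to
maximize a Brownian path. Proposition~\ref{prop:isolation} is in the spirit of the
winner gap lemmas of \cite{BeiVoe06,RoeTen09}, which concern linear objectives with
independent random coefficients. The passage from $z$ to $z-u$ in part (b) is
Dudley's device for approximating convex bodies \cite{Dud74}, and the rounding
scheme in part (c) is a form of the fast approximate Radon transform \cite{Bra98}.

\end{document}
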